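# Recovering a hyperbolic system from its optimal perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal perturbation of a hyperbolic system is the vector field of unit Sobolev norm that increases the long-time average of an observable at the fastest rate. We ask whether this one vector field determines the system and the observable. It is unchanged when the map is replaced by an iterate and the observable by the matching Birkhoff sum. We prove a converse in two settings.

First, fix a nontrivial mixing Axiom A attractor of a $C^\infty$ diffeomorphism, in any dimension, and an integer $3\le \ell<\infty$. For a residual and prevalent set of $C^\ell$ observables, any other such system with a $C^\ell$ observable and the same optimal perturbation has the same attractor, and agrees on it with a positive iterate of the original map.

Second, two $C^3$ Anosov diffeomorphisms of the two-torus with $C^3$ observables and the same optimal perturbation have a common iterate, provided that one observable is not cohomologous to a constant.

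In both cases the matching Birkhoff sums of the observables agree on the attractor up to an affine rescaling. Examples show that the exceptional set in the first result can be dense, and that the second result fails in dimension four.

## 1. Introduction

### 1.1. Literature review

The physical measure of a hyperbolic attractor depends differentiably on the map, as Ruelle showed [23]. One can therefore ask which infinitesimal perturbation has the largest effect on the average of an observable. This optimal response problem was posed for Markov chains in [1] and for expanding circle maps in [7].

Galatolo and Ni [10] solved it for Axiom A attractors. When the feasible set is the unit ball of a Sobolev space, the optimal perturbation is the normalized Riesz representative of the response operator. Later work treats Anosov maps by transfer operators [9], stochastic differential equations [5], and computation from data [8]. The related problem of finding a perturbation with a prescribed response is studied in [11].

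These works start from the system and compute a perturbation. We go in the other direction, in the spirit of Kalman's inverse problem of optimal control [16]: *given only the optimal perturbation, can one tell which system was being controlled, and for which observable?* We have not found this question in the literature. A count of unknowns suggests a negative answer. In dimension $M$ the data are $M$ functions, while the map and the observable make up $M+1$.

The closest rigidity results we know are due to Brown [3] and to Brown and Rodriguez Hertz [4, Theorem 5.4]. They show, for certain invariant measures of Anosov maps of the two-torus, that the group of diffeomorphisms preserving the measure is virtually cyclic. In our problem the measure is not given. Moreover, it may be the area, whose stabilizer is infinite dimensional. Results on trivial centralizers, such as [21], do not apply either, because the two maps are not assumed to commute.

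Our first proof combines the counting strategy of prevalent embedding theorems [24] with the entropy bounds of Kolmogorov and Tikhomirov [17]. The second treats an infinite Birkhoff sum as a distribution, a viewpoint developed by Grotta-Ragazzo and Smania [13], and uses the obstructions of Livšic [18].

### 1.2. Main results

Let $\mathcal M$ be a closed connected $C^\infty$ Riemannian manifold of dimension $M$. A *system* $(f,K)$ is a $C^3$ diffeomorphism $f$ of $\mathcal M$ together with a mixing Axiom A attractor $K$ that is not a single point. Its physical (SRB) measure is denoted by $\mu$. A second system is written $(g,K_g)$, with physical measure $\nu$. We put $S^f_j\Phi=\sum_{m=0}^{j-1}\Phi\circ f^m$.

For $\Phi\in C^3(\mathcal M)$, let $R_{f,\Phi}(X)$ be the derivative of $\mu(\Phi)$ when $f$ is followed by the flow of the vector field $X$. Fix $p\ge4+\lfloor M/2\rfloor$, and let $v$ represent $R_{f,\Phi}$ in $H^p(\mathcal M,T\mathcal M)$. When $R_{f,\Phi}\neq0$, the optimal perturbation of [10] is
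$$X_{opt}(f,\Phi)=v/\|v\|_{H^p}.$$
By Ruelle's formula, recalled in Section 2,
$$X_{opt}(f^j,\ aS_j^f\Phi+a')=X_{opt}(f,\Phi)\qquad(j\ge1,\ a>0,\ a'\in\mathbb R).\tag{1.1}$$

A Borel subset of a separable Banach space is *shy* if some Borel probability measure vanishes on all its translates. A set is *prevalent* if its complement lies in a shy set [14].

**Theorem 1.** *Let $(f,K)$ be a system with $f\in C^\infty$, and let $3\le\ell<\infty$ be an integer. There is a residual and prevalent set of $\Phi\in C^\ell(\mathcal M)$ for which $R_{f,\Phi}\ne0$ and the following holds.*

*Let $(g,K_g)$ be any system with $g\in C^\infty$, and let $\Psi\in C^\ell(\mathcal M)$. If $X_{opt}(g,\Psi)=X_{opt}(f,\Phi)$, then $K_g=K$ and $\nu=\mu$, and there are $j\ge1$, $a>0$, $a'\in\mathbb R$ such that*
$$g=f^j\quad\text{and}\quad\Psi=aS^f_j\Phi+a'\qquad\text{on }K.$$
*If moreover $\Psi=\Phi$, then $j=1$.*

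The map $f$ need not be generic, conformal or bunched, and $g$ need not be close to it. On the two-torus, genericity of the observable can be replaced by an explicit condition.

**Theorem 2.** *Let $f,g$ be $C^3$ Anosov diffeomorphisms of $\mathbb T^2$, and let $\Phi,\Psi\in C^3(\mathbb T^2)$. Suppose that $\Phi$ is not cohomologous to a constant under $f$. Then $X_{opt}(g,\Psi)=X_{opt}(f,\Phi)$ if and only if there are $i,j\ge1$, $a>0$, $a'\in\mathbb R$ such that*
$$g^i=f^j\quad\text{and}\quad S_i^g\Psi=aS_j^f\Phi+a'.$$

By Livšic's theorem, the hypothesis on $\Phi$ says that two periodic orbits have different $\Phi$-averages.

Section 2 collects the response formulas that we need. Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 gives examples that limit both results. It also shows that, for attractors of codimension at least two in a flat torus, it suffices to know $X_{opt}$ on one small ball. We do not settle whether Theorem 1 holds for $\ell=\infty$.

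## 2. Review on response formulas

We use the following standard properties of a system [2, 12].

- The measure $\mu$ is mixing and has support $K$. Every unstable manifold lies in $K$ and is dense in $K$.
- The attractor is covered by finitely many foliation boxes. In each, the conditional measures of $\mu$ on unstable plaques have uniformly Hölder densities, bounded away from $0$ and $\infty$. No other invariant probability on $K$ has absolutely continuous unstable conditionals.
- Correlations of Hölder functions decay exponentially. If $\Phi$ is Hölder and $\mu(\Phi)=0$, then $\int\Phi\circ f^m\,d\kappa$ also decays exponentially whenever $\kappa$ has a compactly supported Hölder density on an unstable manifold.

Write $X=X^u+X^s$ along the splitting $V^u\oplus V^s$, and let $P^u$ be the projection $X\mapsto X^u$. We write $C^{1+}$ for "$C^{1,\alpha}$ for some $\alpha>0$". Ruelle's formula [23] is
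$$R_{f,\Phi}(X)=\sum_{m\ge0}I_m(\Phi,X),\qquad I_m(\Phi,X):=\mu\big(d(\Phi\circ f^m)X\big).\tag{2.1}$$
He also proves that the physical measure is a $C^1$ function of the $C^3$ map, with values in the dual of $C^2$. Hence every system has a $C^3$ neighbourhood in which
$$|\nu(\varphi)-\nu'(\varphi)|\le C\|\varphi\|_{C^2}\,d_{C^3}(g,g'),\tag{2.2}$$
where $\nu,\nu'$ are the physical measures of the continued attractors of $g,g'$.

The equivariant divergence formula of Ni and Tong [19, Theorem 2] gives a Hölder covector field $\eta$ on $K$ such that
$$\mu(d\varphi\,X^u)=-\mu(\varphi\operatorname{Div}X),\qquad \operatorname{Div}X:=\operatorname{tr}(P^u\nabla X)+\eta X.\tag{2.3}$$
By approximation, this holds for all $\varphi$ and $X$ of class $C^1$. In particular $\mu(\operatorname{Div}X)=0$, and
$$I_m(\phi,X)=\mu\big(d(\phi\circ f^m)X^s\big)-\mu\big(\phi\circ f^m\operatorname{Div}X\big).\tag{2.4}$$
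For $m\ge0$ and some $\theta<1$, this gives
$$|I_m(\phi,X)|\le C\theta^m\|\phi\|_{C^1}\|X\|_{C^2},\tag{2.5}$$
$$|I_m(\phi,X)|\le C\big(\|\phi\|_{C^1}\|X\|_{C^0}+\|\phi\|_{C^0}\|X\|_{C^1}\big)\,\mu(\operatorname{supp}X\cap f^{-m}\operatorname{supp}\phi).\tag{2.6}$$
As in [10, Section 3], it also shows that (2.1) converges for $X\in C^{1+}$ and is continuous in each $C^{1,\alpha}$ norm. So two response operators that agree on smooth fields agree on $C^{1+}$ fields.

Invariance of $\mu$ gives
$$R_{f,\Phi}(f^n_*X)=\sum_{m\ge n}I_m(\Phi,X),\qquad n\in\mathbb Z.\tag{2.7}$$
In particular $R_{f,\Phi}(X-f_*X)=\mu(d\Phi\,X)$. Thus $R_{f,\Phi}=0$ exactly when $d\Phi=0$ on $K$.

Two optimal perturbations coincide exactly when the response operators are positive multiples of each other. After rescaling $\Psi$, we may therefore assume that $R_{f,\Phi}=R_{g,\Psi}\ne0$. Applying (2.7) to $g$, we obtain
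$$R_{f,\Phi}(X-g_*X)=\nu(d\Psi\,X)\qquad\text{for all smooth }X.\tag{2.8}$$

## 3. Typical observables in any dimension

In this section $f\in C^\infty$ and $\ell$ are fixed. A subset of $C^\ell(\mathcal M)$ is *negligible* if it lies in a countable union of closed shy sets. Its complement is then residual and prevalent [14]. Proper closed subspaces are negligible. The main step is the following.

**Proposition 3.** *For $\Phi$ outside a negligible set, whenever a $C^\infty$ system $(g,K_g)$ and a function $\Psi\in C^\ell$ satisfy (2.8), there is $j\in\mathbb Z$ with $g=f^j$ on $K$.*

The idea is that $f^n$ turns a feature of $\Phi$ at scale $\delta$ into a feature of the response at a much smaller scale. This feature is too sharp to come from $\Psi$, so it must be cancelled by $g$. There are too few smooth maps to cancel many independent features at once.

Put
$$A_0=2M+5,\qquad k=3+8M(A_0+\ell+1).$$

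### 3.1. Returns and admissible families

**Lemma 4.** *There is a constant $C$ with the following properties.*

1. *For each $L$ there is $N(L)$ such that $\mu\{w:d(f^jw,hw)\le\rho\}\le C\rho$ for every $L$-Lipschitz map $h:\mathcal M\to\mathcal M$, every $j\ge N(L)$ and every $\rho>0$. In particular $\mu(B(z,\rho))\le C\rho$ for all $z$.*
2. *For every finite positive measure $\sigma$ and every small $r$,*
$$\int\frac{\sigma(B(x,r))}{\mu(B(x,r/8))}\,d\mu(x)\le C\sigma(\mathcal M).$$

*Proof.* By invariance, the set in (1) has the same measure as $\{w:d(w,hf^{-j}w)\le\rho\}$. For large $j$, depending only on $L$, the map $hf^{-j}$ is $\frac12$-Lipschitz on every unstable plaque. The latter set then meets each plaque in a set of diameter at most $4\rho$, whose conditional measure is at most $C\rho$. Taking $h$ constant gives the bound for balls.

For (2), cover $\mathcal M$ by balls $B_i$ of radius $r/16$ such that the balls $32B_i$ have bounded overlap. If $x\in B_i$, then $B_i\subset B(x,r/8)$ and $B(x,r)\subset32B_i$. So the integral is at most $\sum_i\sigma(32B_i)$. ∎

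A family $\mathcal G$ of $C^\infty$ systems is *admissible* if it has the following three properties.

- **(G1)** The maps $g^{\pm1}$ are uniformly bounded in $C^k$, with a common Lipschitz constant $L\ge1$.
- **(G2)** Estimate (2.2) holds for all pairs in $\mathcal G$, with one constant.
- **(G3)** There are a ball $U$ meeting $K$ and $\varepsilon>0$ such that, with $N=N(L)$, all $g\in\mathcal G$ and $w\in2U$ satisfy
$$d(f^jw,w)\ge\varepsilon\quad(0<|j|<N),\qquad d(f^jgw,w)\ge\varepsilon\quad(|j|<N).$$

**Lemma 5.** *Countably many admissible families cover all $C^\infty$ systems for which $g|_K$ is not a power of $f|_K$.*

*Proof.* An attractor is specified by its map and by a trapping region, which can be taken from a fixed countable list. By separability, countably many families satisfying (G1) and (G2) cover all $C^\infty$ systems. The pair $(U,\varepsilon)$ can also be taken from a countable list. It therefore suffices to find, for given $g$ and $N$, a point $w\in K$ at which all the distances in (G3) are positive.

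Choose an unstable manifold $W$ of $f$ containing none of the finitely many points of period less than $2N$. If there were no such $w$, the closed sets $\{g=f^j\}$, $|j|<N$, would cover $W$. They are pairwise disjoint on $W$. Since $W$ is connected and dense in $K$, one of them would contain $K$. ∎

### 3.2. Construction of test perturbations

Choose $\Lambda\ge2$ such that $f^{\pm n}$ are $\Lambda^n$-Lipschitz and their derivatives of order at most three are $O(\Lambda^n)$. Choose $\lambda>1$ with $\|Df^n\|\ge c\lambda^n$ on $K$. Set
$$\delta=\delta_n=\Lambda^{-10n},\qquad J=J_n=\lfloor\delta^{-1/4}\rfloor.$$
Let $Q$ be the dimension of the space of polynomials of degree less than $\ell$ in $M$ variables. Let $\chi:\mathbb R^M\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $1/2$.

Take a maximal $\delta$-separated set $Z_n\subset\mathcal M$. For $z\in Z_n$, use the rescaled normal coordinates $y_z=\delta^{-1}\exp_z^{-1}$, and define
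$$\phi_{n,z,\beta}=\chi(y_z/8)\,y_z^\beta,\qquad|\beta|\le Q+1.$$
Below, constants and $o(1)$ terms may depend on $f,\ell,\mathcal G$. They are uniform in $g\in\mathcal G$ and in the points chosen, and the constants do not depend on $n$.

**Lemma 6.** *Let $\mathcal G$ be admissible. For all large $n$ and every $g\in\mathcal G$, there are smooth vector fields $X_1,\dots,X_J$, distinct points $z_1,\dots,z_J\in Z_n$, and functions $\phi_i=\sum_\beta a_{i,\beta}\phi_{n,z_i,\beta}$ with $|a_{i,\beta}|\le C$, such that*
$$\|X_i\|_{C^3}\le\delta^{-A_0},\tag{3.1}$$
$$|\nu(d\Psi\,X_i)|\le Cn^2\lambda^{-n}\delta^\ell\|\Psi\|_{C^\ell}\qquad\text{for all }\Psi\in C^\ell,\tag{3.2}$$
$$\big|\det\big(R_{f,\phi_j}(X_i-g_*X_i)\big)_{i,j}\big|\ge c^J.\tag{3.3}$$

*Proof.* **Step 1: choice of centres.** The function $\|Df^n(x)\|$ takes values in $O(n)$ dyadic intervals. Hence there are $r>0$ and $G_0\subset U\cap K$ with $\mu(G_0)\ge c/n$ and
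$$\delta/2\le r\|Df^n(x)\|\le\delta\qquad(x\in G_0).$$
We have $\delta^2\le r\le C\lambda^{-n}\delta$. Taylor's formula gives $f^nB(x,r)\subset B(f^nx,2\delta)$ for $x\in G_0$. Put $b(x)=\mu(B(x,r/8))$.

Choose $T=O(n)$ with $T\ge n+N$ and $\theta^T\le\delta^{A_0+3}$. For $h\in\{\mathrm{id},g\}$, write $h^*\mu(E)=\mu(hE)$ and
$$E_{m,h}=\{w:d(f^mhw,f^nw)\le11\delta\}.$$
Define two measures,
$$\sigma_1=\mu+g^*\mu+\nu+\mathrm{vol},\qquad \sigma_2=\sum_h\sum_{m=n+N}^T(h^*\mu)|_{E_{m,h}}.$$
Every $w\in E_{m,h}$ satisfies
$$d(f^{m-n}hw,w)\le11\Lambda^n\delta\le\delta^{1/2}.\tag{3.4}$$
Apply Lemma 4(1) to the map $h^{-1}$, in the variable $hw$. This gives $\sigma_2(\mathcal M)\le Cn\delta^{1/2}$.

Let $G$ be the set of $x\in G_0$ for which
$$\sigma_1(B(x,r))\le n^2b(x),\qquad \sigma_2(B(x,r))\le\delta^{1/4}b(x),\tag{3.5}$$
$$d(f^jx,hx)>\delta^{1/2}\qquad(N\le j\le n,\ h\in\{\mathrm{id},g\}).\tag{3.6}$$
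Lemma 4 and Markov's inequality give $\mu(G_0\setminus G)\le Cn^{-2}+Cn\delta^{1/4}$. So $\mu(G)\ge c/n$.

For $x\in G$ we claim that
$$B(x,r)\cap E_{m,h}=\emptyset\qquad\text{if }0\le m<n+N\text{ and }(m,h)\ne(n,\mathrm{id}).\tag{3.7}$$
For $|m-n|<N$ this follows from (3.4) and (G3). For $m\le n-N$, a point $w$ of the intersection would satisfy $d(hw,f^{n-m}w)\le11\Lambda^n\delta$. Then $d(hx,f^{n-m}x)\le C\Lambda^n\delta$, contradicting (3.6).

**Step 2: one test at each centre.** Fix $x\in G$, and choose $z\in Z_n$ within distance $\delta$ of $f^nx$. Choose a unit vector $e\in V^u(x)$ with $|Df^n(x)e|\ge c\|Df^n(x)\|$. Let $t$ be the component of $y_z$ in the direction of $Df^n(x)e$, and put $\tau=t\circ f^n$.

Extend $e$ as a constant field in normal coordinates at $x$, and let $y=r^{-1}\exp_x^{-1}$. As a function of $y$ in the unit ball, $\tau$ is $o(1)$-close in $C^3$ to an affine function $\tau_0$. Indeed, its second and third derivatives are $O(\Lambda^{3n}r^2/\delta)$. The coefficients of $\tau_0$ are bounded, and its slope in the direction $e$ is at least $c$.

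For a one-variable polynomial $q$ of degree at most $Q$, put
$$Y=r\,\chi(y)\,q(\tau)\,e.$$
Require that $\nu(dP\,Y)=0$ for every polynomial $P(y)$ of degree less than $\ell$. These are at most $Q$ linear conditions on $Q+1$ coefficients. Choose a solution $q$ whose coefficient vector has norm one, and set
$$X_x=Y/b(x),\qquad\phi_x=\chi(y_z/8)\int_0^tq(s)\,ds.$$
The function $\phi_x$ has the required form and is supported in $B(f^nx,9\delta)$.

By (3.5), $b(x)\ge cn^{-2}r^M$. Since $\|Y\|_{C^3}\le Cr^{-2}$, we get (3.1). Subtracting from $\Psi$ its Taylor polynomial of degree $\ell-1$ gives
$$|\nu(d\Psi\,Y)|\le Cr^\ell\|\Psi\|_{C^\ell}\,\nu(B(x,r)),$$
and (3.2) follows from (3.5).

The cutoff in $\phi_x$ equals $1$ on $f^nB(x,r)$. Therefore
$$I_n(\phi_x,Y)=\int\chi(y)\,q(\tau)^2\,r\,d\tau(e)\,d\mu\ \ge\ c\int_{B(x,r/2)}q(\tau)^2\,d\mu\ \ge\ c'\,b(x).\tag{3.8}$$
To see the last inequality, consider an unstable plaque meeting $B(x,r/8)$. In the coordinate $y$, it contains a disc inside $\{|y|<1/2\}$ that is $o(1)$-close in $C^1$ to a flat disc of radius $1/4$ parallel to $V^u(x)$. The integral of $q(\tau_0)^2$ over such a flat disc is positive. It is uniformly bounded below, because $q$, $\tau_0$ and the disc range over a compact set. The part of the plaque in $\{|y|<1/8\}$ has bounded volume. The bounds on the conditional densities now give the inequality plaque by plaque.

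**Step 3: independence of the tests.** Put $L_x(\phi)=R_{f,\phi}(X_x-g_*X_x)$, and let $x,x'\in G$. By (2.5), the terms with $m>T$ contribute at most $\delta$ to $|L_x(\phi_{x'})|$. For $m\le T$, estimate (2.6) and $r\le\delta$ give
$$|I_m(\phi_{x'},h_*X_x)|\le\frac C{b(x)}\,h^*\mu\{w\in B(x,r):f^mhw\in B(f^nx',9\delta)\}.\tag{3.9}$$
If $x'=x$, the set on the right lies in $E_{m,h}$. By (3.5), (3.7) and (3.8),
$$L_x(\phi_x)\ge c'-C\delta^{1/4}\ge c'/2.$$

Let $F(x,x')$ be the sum of the right sides of (3.9) over $m\le T$ and $h$, plus $\delta$, plus the indicator of $\{d(f^nx,f^nx')\le2\delta\}$. Then $|L_x(\phi_{x'})|\le F(x,x')$. Fubini's theorem, invariance of $\mu$, Lemma 4(1) and (3.5) give
$$\int F(x,x')\,d\mu(x')\le Cn^3\delta.$$
Draw $x_1,\dots,x_J$ independently from $\mu|_G/\mu(G)$. The expectation of $\sum_{i\ne j}F(x_i,x_j)$ is at most $CJ^2n^4\delta=o(1)$. For some choice this sum is less than $\min(1,c'/4)$.

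For that choice the corresponding points $z_i$ are distinct. All singular values of the matrix $(L_{x_i}(\phi_{x_j}))$ are at least $c'/4$, which proves (3.3). ∎

### 3.3. Proof of Proposition 3

By Lemma 5, it suffices to show, for each admissible $\mathcal G$, that the $\Phi$ satisfying (2.8) for some map in $\mathcal G$ and some $\Psi\in C^\ell$ form a negligible set.

A bounded set of $C^k$ maps has a $\rho$-net for the $C^3$ distance with at most $\exp(C\rho^{-M/(k-3)})$ elements [17]. By our choice of $k$, there is a $\delta^{A_0+\ell+1}$-net $\mathcal G_n\subset\mathcal G$ with
$$\#\mathcal G_n\le\exp(C\delta^{-1/8}).$$
For each $g\in\mathcal G_n$, fix fields $X_i$ as in Lemma 6. Define the closed set
$$\mathcal E_n=\bigcup_{g\in\mathcal G_n}\big\{\Phi:\ |R_{f,\Phi}(X_i-g_*X_i)|\le n^{-4}\delta^\ell\text{ for all }i\le J\big\}.$$

Suppose that $\Phi$ satisfies (2.8) with $g'\in\mathcal G$, its measure $\nu'$, and $\Psi\in C^\ell$. For the nearest $g\in\mathcal G_n$,
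$$R_{f,\Phi}(X_i-g_*X_i)=\nu(d\Psi\,X_i)+(\nu'-\nu)(d\Psi\,X_i)+R_{f,\Phi}(g'_*X_i-g_*X_i).$$
The first term is bounded by (3.2). The other two are $O(\delta^{\ell+1})$. This follows from (G2), (2.5), (3.1), and the estimate
$$\|g'_*X-g_*X\|_{C^2}\le C\|X\|_{C^3}\,d_{C^3}(g,g'),$$
which holds by (G1). Hence $\Phi\in\mathcal E_n$ for all large $n$.

It remains to prove that each closed set $\bigcap_{n\ge n_0}\mathcal E_n$ is shy. Take independent standard Gaussian variables $\xi_{n,z,\beta}$, and set
$$\Xi=\sum_{n\ge1}n^{-3}\delta_n^\ell\sum_{z\in Z_n}\sum_\beta\xi_{n,z,\beta}\,\phi_{n,z,\beta}.$$
The supports at each level have bounded overlap, and $\log\#Z_n=O(n)$. So the expected $C^\ell$ norm of level $n$ is $O(n^{-5/2})$, and the series converges in $C^\ell$ almost surely.

Fix $\Phi_0\in C^\ell$ and $g\in\mathcal G_n$. The coefficient vectors $a_1,\dots,a_J$ of $\phi_1,\dots,\phi_J$ are nonzero and bounded. They are orthogonal because the $z_i$ are distinct. Decompose the Gaussian vector at level $n$ as $\sum_js_ja_j+\xi^\perp$, and condition on $\xi^\perp$ and on all other levels. The $s_j$ are then independent Gaussians with uniformly bounded densities.

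The vector $\big(R_{f,\Phi_0+\Xi}(X_i-g_*X_i)\big)_i$ is an affine function of $s$. Its linear part is $n^{-3}\delta^\ell$ times the matrix in (3.3). It therefore lies in the cube of half-side $n^{-4}\delta^\ell$ with probability at most $(C/n)^J$. Summing over $\mathcal G_n$,
$$\mathbb P(\Phi_0+\Xi\in\mathcal E_n)\le\exp(C\delta^{-1/8})\,(C/n)^{J}\longrightarrow0.$$
So the law of $\Xi$ vanishes on every translate of $\bigcap_{n\ge n_0}\mathcal E_n$. ∎

### 3.4. Proof of Theorem 1

Discard the negligible set of Proposition 3 and the observables that are constant on $K$. Then $R_{f,\Phi}\ne0$, since $d\Phi=0$ on $K$ would make $\Phi$ constant on a dense unstable manifold. Suppose that $R_{f,\Phi}=R_{g,\Psi}$. By Proposition 3, $g=f^j$ on $K$ for some $j\in\mathbb Z$.

**The attractors agree.** The common response is nonzero and supported in $K\cap K_g$. So the basin of $K_g$ meets $K$ in a nonempty relatively open set, which is infinite. If $j=0$, this set would consist of fixed points of $g$ in $K_g$, and there are only finitely many. Hence $j\ne0$. The set then contains a point whose $\omega$-limit set under $f^j$ is $K$, so $K\subset K_g$.

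If $K\ne K_g$, then $\nu(K)=0$ by ergodicity and full support. The left side of (2.8) vanishes for $X$ supported off $K$. Thus $d\Psi=0$ almost everywhere for $\nu$, which gives $R_{g,\Psi}=0$, a contradiction. So $K_g=K$.

**Fields tangent to the attractor.** Consider collections of smooth functions that vanish on $K$ and have independent differentials at some point of $K$. Choose one of maximal size; it may be empty. In a neighbourhood $O$ of that point, it defines a submanifold $\mathcal N\supset K\cap O$.

For $x\in K\cap O$ we have $V^u(x)\subset T_x\mathcal N$. By maximality, every smooth function vanishing on $K$ has differential zero on $T_x\mathcal N$. Consequently $Dg^n=Df^{jn}$ on $T_x\mathcal N$.

Call a smooth field *tangent* if it is supported in $O$ and tangent to $\mathcal N$. For such a field, $g^n_*X=f^{jn}_*X$ on $K$. The series (2.1) depends only on values on $K$, so (2.7) and (2.8) give
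$$\mu\big(d(S_j^f\Phi)X\big)=\nu(d\Psi\,X)\qquad\text{for tangent }X.\tag{3.10}$$
Here $S^f_j\Phi=-\sum_{m=j}^{-1}\Phi\circ f^m$ when $j<0$.

We next show that $j<0$ occurs only for a negligible set of $\Phi$.

**The case $j<0$ and $\nu\ne\mu$.** Both measures are ergodic for $f^j|_K$, so they are mutually singular. Multiplying $X$ by arbitrary smooth functions in (3.10), we find that $d(S^f_j\Phi)$ vanishes on $V^u$ over $K\cap O$. Evaluation at a nonperiodic point shows that this confines $\Phi$ to a proper closed subspace, which depends only on $j$.

**The case $j<0$ and $\nu=\mu$.** Write a negative integer as $m=jn+i$, with $n\ge1$ and $0\le i<|j|$. For tangent $X$,
$$I_m(\phi,X)=\nu\big(d(\phi\circ f^i\circ g^n)X\big).$$
The estimates for $g$ therefore extend (2.5) and (2.6) to all $m\in\mathbb Z$ for tangent $X$, with $\theta^{|m|}$ in (2.5) and new constants. So
$$\Theta(\phi,X)=\sum_{m\in\mathbb Z}I_m(\phi,X)$$
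converges and is continuous in $\phi$. Its definition does not involve $g$. Moreover,
$$\Theta(\Phi,X)=\lim_{n\to\infty}R_{f,\Phi}(f_*^{jn}X)=\lim_{n\to\infty}R_{g,\Psi}(g^n_*X)=0.$$
This confines $\Phi$ to a proper closed subspace, provided that $\Theta\not\equiv0$.

To prove $\Theta\not\equiv0$, take a small coordinate ball in $O$ that meets $K$, in which $\mathcal N$ is linear, and whose closure contains no point of period less than $N=N(1)$. We may use a metric that is Euclidean there. Let $e$ be a unit vector tangent to $\mathcal N$. For $x\in K$ in a slightly smaller ball of positive measure, and for small $r$, put
$$Y(w)=r\chi\Big(\frac{w-x}r\Big)e,\qquad \phi(w)=\chi\Big(\frac{w-x}{2r}\Big)\frac{\langle w-x,e\rangle}r.$$
Then $I_0(\phi,Y)\ge\mu(B(x,r/8))$. Choose $T=O(\log(1/r))$ so that the terms with $|m|>T$ have total size at most $r^{M+1}$. By (2.6),
$$\Theta(\phi,Y)\ge\mu(B(x,r/8))-C\sigma(B(x,r)),\qquad \sigma=r\,\mathrm{vol}+\sum_{N\le|m|\le T}\mu|_{\{d(f^mw,w)\le3r\}}.$$
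Lemma 4(1) and invariance give $\sigma(\mathcal M)\le CTr\to0$. By Lemma 4(2), $\Theta(\phi,Y)>0$ for small $r$ and a suitable $x$.

**The case $j\ge1$.** Now $f$ and $g$ have the same unstable manifolds, so $\nu=\mu$. By (3.10), $d(\Psi-S_j^f\Phi)$ vanishes on $V^u$ over $K\cap O$. The same argument applies to each $f^iO$, and these sets cover a dense part of $K$. Thus $\Psi-S^f_j\Phi$ is constant on unstable manifolds, hence on $K$. Undoing the rescaling of $\Psi$ gives the stated relation.

Finally, suppose that the original observables were equal and that $j\ge2$. The relation $\Phi=aS^f_j\Phi+a'$ shows that the iterates of $\Phi-\mu(\Phi)$ span a nonzero finite-dimensional space of mean-zero functions. This contradicts mixing. So $j=1$. ∎

## 4. Anosov maps of the two-torus

In this section $f$ is a $C^3$ Anosov diffeomorphism of $\mathbb T^2$. It is conjugate to a hyperbolic automorphism $A$ by a bi-Hölder homeomorphism [6], so its stable leaves are dense. Its stable line field and stable foliation are $C^{1+}$ [20, Appendix 1].

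We normalize $\mu(\Phi)=0$ and define
$$\omega=\sum_{m\ge0}d(\Phi\circ f^m)|_{V^s},\qquad \Delta(x,y)=\sum_{m\ge0}\big[\Phi(f^my)-\Phi(f^mx)\big]\quad(y\in W^s(x)).$$
Thus $\Delta(x,y)$ is the integral of the continuous form $\omega$ along the stable arc from $x$ to $y$.

### 4.1. Recovering the stable foliation and the physical measure

Let $B$ be a small open rectangle bounded by stable and unstable arcs. Let $\gamma:\mathcal I\to B$ parametrize by arclength an unstable arc crossing it. Let $\pi:B\to\mathcal I$ be the projection along stable arcs. It is a $C^{1+}$ submersion, and it restricts to a diffeomorphism on each unstable plaque, with uniform bounds. Hence $\pi_*(\xi\mu)$ has a Hölder density for every Hölder function $\xi$ compactly supported in $B$.

For a $C^{1+}$ field $Y$ compactly supported in $B$, let $m_Y$ be the density of $\pi_*(d\pi(Y)\mu)$. Apply (2.3) to functions of $\pi$. This shows that $m_Y'$ is the density of $\pi_*((\operatorname{Div}Y)\mu)$, so $m_Y\in C^{1+}$.

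**Lemma 7.** *If $m_Y\equiv0$, then there is $C$ such that*
$$|R_{f,\Phi}((\psi\circ\pi)Y)|\le C\|\psi'\|_{L^1}\qquad\text{for all }\psi\in C_c^{1+}(\mathcal I).\tag{4.1}$$
*If $\Phi$ is not cohomologous to a constant, the converse also holds.*

*Proof.* For a compactly supported Hölder function $\kappa$ on $\mathcal I$, put
$$u(\kappa)=\sum_{m\ge0}\int\Phi(f^m\gamma(t))\,\kappa(t)\,dt.$$
The function $\Delta_B(y)=\Delta(\gamma(\pi y),y)$ is bounded on $B$. Summing (2.4), for $X$ supported in $B$, gives
$$R_{f,\Phi}(X)=\mu(\omega X^s)-\mu(\Delta_B\operatorname{Div}X)-u(m_X').$$
Take $X=(\psi\circ\pi)Y$. Then $m_X=\psi m_Y$ and $|X|+|\operatorname{Div}X|\le C(|\psi|+|\psi'|)\circ\pi$. Since $\pi_*(\mu|_B)$ has bounded density,
$$R_{f,\Phi}((\psi\circ\pi)Y)=-u\big((\psi m_Y)'\big)+O(\|\psi'\|_{L^1}).$$
This proves the first assertion.

Now assume (4.1), and suppose that $|m_Y|\ge c>0$ on an open interval $\mathcal I'$. Let $\kappa$ be Hölder, compactly supported in $\mathcal I'$, and of integral zero. Taking $\psi$ to be its compactly supported primitive divided by $m_Y$, we get
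$$|u(\kappa)|\le C\|\kappa\|_{L^1}.\tag{4.2}$$

Let $x$ be a periodic point. Its stable leaf meets $\gamma(\mathcal I')$. So stable holonomy gives a $C^{1+}$ embedding $\zeta$ of a short unstable arc $W$ around $x$ into $\mathcal I'$. Choose a period $q$ of $x$ with $f^{-q}W\subset W$. Let $\kappa_0$ be a probability with compactly supported Hölder density on $W$, and put $\kappa_i=f_*^{-qi}\kappa_0$. Using contraction first along stable arcs and then backwards along $W$,
$$u(\zeta_*\kappa_i)=\int S^f_{qi}\Phi\,d\kappa_i+\sum_{m\ge0}\int\Phi\circ f^m\,d\kappa_0+O(1)=i\,S^f_q\Phi(x)+O(1).$$
Applying (4.2) to $\zeta_*\kappa_i-\zeta_*\kappa_0$ shows that $S^f_q\Phi(x)=0$. This holds for all periodic points, so $\Phi$ is a coboundary by Livšic's theorem [18]. ∎

**Proposition 8.** *Under the hypotheses of Theorem 2, suppose that $R_{f,\Phi}=R_{g,\Psi}$. Then the two pairs have the same stable foliation, the same physical measure, and the same cocycle $\Delta$.*

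*Proof.* Let $Y$ be a $C^{1+}$ field supported in $B$ and tangent to $V^s_g$. Formula (2.1) for $g$ gives
$$R_{g,\Psi}((\psi\circ\pi)Y)=\nu\big((\psi\circ\pi)\,\omega_gY\big),$$
so (4.1) holds. By Lemma 7, $\mu(d\pi(Y))=\int m_Y=0$. We may multiply $Y$ by any smooth function, so $d\pi(Y)=0$. Hence $V^s_g=V^s_f$.

Near any point $x$, choose a rectangle for $g$ inside a rectangle for $f$. Their projections differ by a $C^{1+}$ change of variable. Such a change preserves $\|\psi'\|_{L^1}$ and only reparametrizes $m_Y$, up to sign. We may therefore use the same $\pi$ for both maps. Write $m_Y^\mu$ and $m_Y^\nu$ for the two densities. Lemma 7, applied first to $g$ and then to $f$, gives
$$m_Y^\nu\equiv0\ \Longrightarrow\ m_Y^\mu\equiv0.$$

Fix $Y_0$, supported in the smaller rectangle, with $d\pi(Y_0)\ge0$ and $d\pi(Y_0)(x)>0$. Then $m^\nu_{Y_0}>0$ near $\pi(x)$. For $Y$ supported close to $x$, the field
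$$Y-\big((m_Y^\nu/m_{Y_0}^\nu)\circ\pi\big)\,Y_0$$
is $C^{1+}$ and has $m^\nu\equiv0$. Therefore $m_Y^\mu=\varrho\,m_Y^\nu$, where $\varrho=m^\mu_{Y_0}/m^\nu_{Y_0}$. Integrating, we find $\mu=(\varrho\circ\pi)\nu$ near $x$. Thus $d\mu/d\nu$ is continuous and constant along the dense stable leaves, and so $\mu=\nu$.

Finally, $\mu(\omega_fY)=\mu(\omega_gY)$ for every $C^{1+}$ stable field $Y$. Hence $\omega_f=\omega_g$, and the cocycles agree. ∎

### 4.2. The symmetry group of the recovered data

Let $\Gamma$ be the group of $C^1$ diffeomorphisms $h$ that preserve $\mu$ and the stable foliation, and for which some $\psi\in C^1(\mathbb T^2)$ satisfies
$$\Delta(hx,hy)-\Delta(x,y)=\psi(y)-\psi(x)\qquad(y\in W^s(x)).\tag{4.3}$$
It contains $f$, with $\psi=-\Phi$.

**Proposition 9.** *If $\Phi$ is not cohomologous to a constant, then the powers of $f$ have finite index in $\Gamma$.*

*Proof.* Transport all objects by the conjugacy, so that $f=A$ and $\Phi$ is Hölder. Let $e_s,e_u$ be the stable and unstable eigenvectors of $A$.

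Each $h\in\Gamma$ lifts to a homeomorphism of $\mathbb R^2$ that permutes stable lines and stays a bounded distance from some $A_h\in GL_2(\mathbb Z)$. So $e_s$ is an eigenvector of $A_h$. The integer matrix $AA_h-A_hA$ kills this irrational direction and hence vanishes. The powers of $A$ have finite index in its centralizer in $GL_2(\mathbb Z)$. It therefore suffices to show that $\Gamma_0=\{h\in\Gamma:A_h=\mathrm{Id}\}$ is finite.

For $h\in\Gamma_0$, the unstable component of the displacement is continuous and constant along stable lines, so it is constant. Thus
$$h(x)=x+t+\beta(x)e_s,\tag{4.4}$$
with $t\in\mathbb T^2$ and $\beta$ continuous.

**Step 1: the translation part.** Write $E(s)=e^{2\pi is}$. For $k\in\mathbb Z^2\setminus\{0\}$, put
$$w(k)=\sum_{m\le0}\hat\Phi\big((A^T)^mk\big),\qquad w_\infty(k)=\sum_{m\in\mathbb Z}\hat\Phi\big((A^T)^mk\big).$$
These series converge because $\Phi$ is Hölder.

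There is $k_0$ with $w_\infty(k_0)\ne0$. Otherwise the functional $\xi\mapsto\sum_{m\in\mathbb Z}\operatorname{Cov}_{\rm Haar}(\Phi\circ A^m,\xi)$ would vanish on trigonometric polynomials. It is continuous in every Hölder norm, so it would vanish at $\xi=\Phi$. Zero asymptotic variance would make $\Phi$ cohomologous to a constant [22, Proposition 4.12]. Set $k_n=(A^T)^nk_0$, so that $w(k_n)\to w_\infty(k_0)\ne0$.

Let $h$ be as in (4.4). By (4.3) and the cocycle property,
$$\Delta(x+t,y+t)-\Delta(x,y)=\psi_1(y)-\psi_1(x),$$
where $\psi_1(x)=\psi(x)-\Delta(x+t,hx)$ is continuous. The $k$-th Fourier coefficient of $x\mapsto\Delta(x,x+se_s)$ is $(E(sk\cdot e_s)-1)w(k)$. Since $k\cdot e_s\ne0$, it follows that
$$\hat\psi_1(k)=(E(k\cdot t)-1)\,w(k).\tag{4.5}$$
The Riemann–Lebesgue lemma now gives $E(k_0\cdot A^nt)\to1$.

The subgroup $F=\{x\in\mathbb T^2:E(k_0\cdot x)=E(k_1\cdot x)=1\}$ is finite. It is $A$-invariant by the Cayley–Hamilton theorem. We have shown that $d(A^nt,F)\to0$, so $t$ lies on the stable line of a point of $F$. After changing $\beta$ by a constant, we may take $t\in F$.

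If $h$ and $h'$ have the same $t$, then $h^{-1}h'$ has the form (4.4) with $t=0$. It remains to show that such an element is the identity.

**Step 2: a slide along stable leaves is a translation.** Suppose that $h(x)=x+\beta(x)e_s$ belongs to $\Gamma_0$ and that $\beta\not\equiv0$. Define a signed measure by
$$\sigma(\varphi)=\int\!\!\int_0^{\beta(x)}\varphi(x+se_s)\,ds\,d\mu(x).$$
On each stable line $h$ is increasing, so $\beta$ keeps its sign on the segment from $x$ to $hx$. The positive and negative contributions to $\sigma$ are thus carried by disjoint sets, and $\sigma\ne0$.

For smooth $\varphi$ we have $\sigma(\partial_{e_s}\varphi)=\mu(\varphi\circ h-\varphi)=0$. So $\sigma$ is a nonzero multiple of Haar measure. On the other hand, $\sigma$ is carried by the basin of $\mu$ under $A$, because this basin is a union of stable lines and has full $\mu$-measure. Hence $\mu$ is Haar measure.

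Now $h$ preserves the area of every rectangle with sides along $e_u,e_s$. This forces $\beta$ to be constant along stable lines. Thus $\beta\equiv s_0\ne0$.

**Step 3: stable translations are not symmetries.** Since $\mu$ is Haar measure, the conjugacy takes the original unstable conditional measures to normalized length. Their densities are bounded above and below, so the conjugacy is uniformly bi-Lipschitz along unstable leaves. The transported function $\psi$ in (4.3) therefore has $\partial_{e_u}\psi\in L^\infty$, and
$$(k_n\cdot e_u)\,\hat\psi(k_n)\longrightarrow0.$$

Apply (4.5) with $t=s_0e_s$ and $\beta=0$, so that $\psi_1=\psi$. We have $k_n\cdot e_s\to0$. The product $|k_n\cdot e_u|\,|k_n\cdot e_s|$ does not depend on $n$, because $|\det A|=1$. Consequently
$$|(k_n\cdot e_u)\,\hat\psi(k_n)|\longrightarrow2\pi|s_0|\,|k_0\cdot e_u|\,|k_0\cdot e_s|\,|w_\infty(k_0)|>0.$$
This contradiction shows that $\#\Gamma_0\le\#F$. ∎

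### 4.3. Proof of Theorem 2

Sufficiency follows from (1.1). For necessity, rescale $\Psi$ so that $R_{f,\Phi}=R_{g,\Psi}$. By Proposition 8, $g\in\Gamma$, with $\psi=-\Psi$. By Proposition 9, $g^i=f^j$ for some $i\ge1$ and $j\in\mathbb Z$. Both $f$ and $g$ contract the same stable bundle, so $j\ge1$.

The observables $S_i^g\Psi$ and $S_j^f\Phi$ have the same response for this common iterate. By (2.7), their differentials agree. ∎

## 5. Examples and local data

### 5.1. The hypotheses of Theorem 2

Let $f$ be any area-preserving $C^3$ Anosov map of $\mathbb T^2$, and let $\Phi=\psi-\psi\circ f$ with $\psi$ smooth and nonconstant. The series (2.1) telescopes to $\int d\psi\,X\,dx$, which does not depend on $f$. So the cohomological hypothesis cannot be dropped.

On $\mathbb T^2\times\mathbb T^2$, let $\Phi$ depend only on the first factor. The maps $A\times A$ and $A\times A^2$ have the same response operator and no common iterate. So Theorem 2 fails in dimension four.

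### 5.2. A dense exceptional set in Theorem 1

Let $M\ge\ell+2$. There is a diagonalizable hyperbolic matrix $A\in GL_M(\mathbb Z)$, of spectral radius $\rho$, with a real eigenvalue $\vartheta$ satisfying $|\vartheta|\rho^\ell<1$. Indeed, by Dirichlet's unit theorem, a totally real field of degree $M$ has a unit whose logarithmic embedding points as close as we like to $(1-M,1,\dots,1)$. Take multiplication by this unit on the ring of integers.

Let $e$ be an eigenvector for $\vartheta$, and let $\Phi\in C^{\ell+1}(\mathbb T^M)$ be nonconstant. Define $\Delta$ for $(A,\Phi)$ as in Section 4, and put
$$g(x)=A(x+e),\qquad\Psi(x)=\Phi(x)-\Delta(Ax,gx).$$
The $m$-th term of the series for $\Delta(Ax,gx)$ has $C^\ell$ norm $O((|\vartheta|\rho^\ell)^m)$. Hence $\Psi\in C^\ell$.

We have $g^nx=A^nx+t_ne$, where $t_n=\vartheta+\dots+\vartheta^n\ne0$. The line $\mathbb Re$ contains no nonzero integer vector, so $g$ and $A$ have no common iterate. By induction,
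$$S_n^g\Psi(x)=S_n^A\Phi(x)-\Delta(A^nx,A^nx+t_ne).$$
The functions $y\mapsto\Delta(y,y+t_ne)$ have mean zero and converge uniformly. By mixing, the last term tends weakly to zero. Both maps preserve volume, so integrating (2.1) by parts gives $R_{g,\Psi}=R_{A,\Phi}$.

Thus, for this $A$, every nonconstant $C^{\ell+1}$ observable is exceptional. The set in Theorem 1 cannot in general be taken open.

### 5.3. Recovery from one small ball

**Corollary 10.** *Let $\mathcal M$ be a flat torus, with the $H^p$ inner product $\sum_{l=0}^pC_l\int D^lX\cdot D^lY$, where $C_l>0$. If $K$ and $K_g$ have topological dimension at most $M-2$, then in Theorem 1 it suffices that the two optimal perturbations agree on some nonempty open set.*

*Proof.* The representative $v$ solves $\sum_lC_l(-\nabla^2)^lv=R_{f,\Phi}$, and the right side is supported on $K$. The operator is elliptic with constant coefficients. So both optimal perturbations are real analytic off $K\cup K_g$. This closed set has dimension at most $M-2$, so its complement is connected and dense [15, Chapter IV]. The two fields agree there by analytic continuation, and everywhere by continuity. ∎

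The corollary applies, for instance, to Smale–Williams solenoids in $\mathbb T^3$. The open set need not meet either attractor.
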